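\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\ratio}{\operatorname{ratio}}
\newcommand{\Wel}{\operatorname{Wel}}
\newcommand{\R}{\mathbb R}
\newcommand{\bu}{\mathbf u}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{The Sharp Constant for the Relative Social Welfare\\ of Truthful Cardinal Voting Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ voters have utilities for $m$ candidates, each voter's normalized to have minimum $0$ and maximum $1$. We ask what fraction of the optimal social welfare can be guaranteed by a randomized voting scheme that is truthful in expectation. For ordinal schemes and large electorates the answer is known to be of order $m^{-2/3}$. We determine the leading constant for arbitrary truthful schemes. As $m\to\infty$ and $n/m\to\infty$, the best ratio is $(c+o(1))m^{-2/3}$, where $c=2.8517\ldots$ is given by an explicit equation. Our scheme attains this guarantee for every $n$, and the matching negative result assumes nothing about the scheme except truthfulness. In the same limit, the best constant for ordinal schemes is $(16/9)^{1/3}=1.2114\ldots$. Thus cardinal ballots improve the optimal guarantee by a factor of about $2.35$.
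\end{abstract}

\section{Introduction}

A single-winner voting scheme collects ballots from $n$ voters and elects one of $m$ candidates. By the theorem of Gibbard \cite{Gib73} and Satterthwaite \cite{Sat75}, a deterministic scheme with at least three possible winners is dictatorial or manipulable. Randomization gives more room. Gibbard \cite{Gib77} described all truthful randomized schemes that use only rankings.

We work with cardinal preferences. Voter $i$ has a utility $u_i(j)$ for each candidate $j$, and the social welfare of $j$ on the profile $\bu$ is $\Wel(j,\bu)=\sum_i u_i(j)$. Range voting elects a candidate of maximum welfare, but it is not truthful. Utilities are determined only up to positive affine transformations, so we use the normalization of \cite{FM14,Lee19}.

\begin{assumption}[Preference Assumption]
Every $u_i$ has minimum $0$ and maximum $1$. Ties are allowed.
\end{assumption}

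The relative social welfare of a scheme $J$ is
\[
\ratio(J)=\inf_{\bu}\frac{\mathbf E[\Wel(J(\bu),\bu)]}{\max_j\Wel(j,\bu)} .
\]

Filos-Ratsikas and Miltersen \cite{FM14} introduced the problem of maximizing this ratio over truthful schemes, and achieved $\Omega(m^{-3/4})$. For large $n$ they proved an upper bound of $O(m^{-2/3})$ for ordinal schemes and for schemes that consult one random voter. Their bounds for unrestricted schemes are much weaker. For $m=3$ and large $n$ they also showed that a cardinal scheme beats all ordinal ones. Lee \cite{Lee19} raised the positive result to $\Omega(m^{-2/3})$; see \cite[Section 2.3]{Fil15} for a detailed proof, and Section~\ref{sec:lee} for a correction to the scheme printed in \cite{Lee19}. Ebadian, Kahng, Peters and Shah \cite{EKPS} showed that ordinal schemes reach $\Theta(m^{-1/2})$ if truthfulness is dropped. Truthful cardinal schemes for utilities that sum to one were studied by Bhaskar and Ghosh \cite{BG18}. These results leave open the constant in front of $m^{-2/3}$, and whether the advantage of cardinal ballots survives as $m$ grows.

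In this paper we answer both questions for large electorates. Let $\tau=0.2542\ldots$ be the root in $(0,1/3)$ of
\begin{equation}\label{eq:tau}
2\tau^2\ln(1/\tau)=(1-\tau)(1-3\tau),
\end{equation}
and put
\begin{equation}\label{eq:c}
\mu=\frac{(1-\tau)(1+4\tau+\tau^2)}{9}=0.1724\ldots,\qquad c=(4/\mu)^{1/3}=2.8517\ldots .
\end{equation}
Section~\ref{sec:pos} gives a truthful scheme with ratio at least $(c-o(1))m^{-2/3}$ as $m\to\infty$, for every $n$ (Theorem~\ref{thm:pos}). Section~\ref{sec:neg} shows that no truthful scheme has a larger constant when also $n/m\to\infty$ (Theorem~\ref{thm:neg}). Section~\ref{sec:ord} shows that in the same limit the optimal constant for ordinal schemes is $(16/9)^{1/3}$ (Theorem~\ref{thm:ord}). In particular, for large $m$ and $n/m$, our scheme is better than every truthful ordinal scheme by a factor of more than $2.35$.

Several ingredients come from earlier work. Our hard profiles refine the two-type profile of \cite{FM14}. Letting a voter choose from a fixed menu of lotteries is a standard way to obtain truthfulness \cite{BBS98,FT10}, as is the view of a truthful scheme as the subgradient of a convex function \cite{Roc87}. The symmetry of mixed derivatives used in Section~\ref{sec:neg} is in the spirit of the treatment of smooth schemes by Barber\`a, Bogomolnaia and van der Stel \cite{BBS98}. The main new step is the construction of a menu that exactly meets the constraints imposed by the hard profiles.

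\section{Preliminaries and Notation}

\subsection{Voting Systems}

The voters are $1,\dots,n$ and the candidates are $1,\dots,m$. Let $V$ be the set of vectors in $[0,1]^m$ satisfying the Preference Assumption. A \emph{scheme}, or mechanism, maps each profile $\bu\in V^n$ to a probability vector $J(\bu)\in\R^m$. For $u\in V$ write $S(u)=\sum_j u(j)$, so that $S(u)\ge1$. We write $x_+=\max(x,0)$.

\subsection{Classification of Voting Schemes}

A scheme is \emph{truthful} if $\langle u_i,J(u_i,u_{-i})\rangle\ge\langle u_i,J(u_i',u_{-i})\rangle$ for all $i$, $\bu$ and $u_i'$. It is \emph{ordinal} if it depends only on the weak orders induced by the ballots. It is \emph{anonymous} if it is invariant under renaming voters, and \emph{neutral} if it commutes with renaming candidates.

Averaging a scheme over all renamings makes it anonymous and neutral. This preserves truthfulness and ordinality and does not decrease the ratio \cite[Lemma 1]{FM14}. We therefore assume both symmetries in negative results.

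\subsection{Some Mechanisms}

Whenever a voter's candidates are ranked, ties are broken by name. The scheme $J^{1,q}$ picks a uniformly random voter and elects a uniformly random candidate among her top $q$. It is truthful. The scheme $J^{1,m}$ elects a uniformly random candidate.

\subsection{Social Welfare}

Let $r_{m,n}$ be the supremum of $\ratio(J)$ over truthful schemes, and $r^{\mathbf O}_{m,n}$ the supremum over truthful ordinal schemes. For a given profile, $j^*$ denotes an optimal candidate, and
\[
W=\frac1n\sum_i u_i(j^*),\qquad \bar S=\frac1n\sum_i S(u_i)\ge1 .
\]
A uniformly random candidate achieves the fraction $\bar S/(mW)$ of the optimum. We will also use
\begin{equation}\label{eq:amgm}
\sigma+\frac{z^2}{4\sigma}\ge z\qquad(\sigma>0).
\end{equation}

\subsection{Some Functions}

For $v,t\ge0$ define
\[
\phi(v,t)=\frac{(v-t)_+^2}{v},\qquad \Phi(v,t)=\int_0^v\phi(w,t)\,dw,\qquad \Psi(v,t)=2\int_0^v(1-t/w)_+\,dw,
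\]
with $\phi(0,t)=0$. The function $\phi$ is nondecreasing in $v$, nonincreasing in $t$, at most $v$, and homogeneous of degree $1$. The function $\Phi$ is $C^1$, has gradient $(\phi,-\Psi)$, and is homogeneous of degree $2$. Write $L=L(t)=\ln(1/t)$. For $0<t\le1$ put
\[
F(t)=\Phi(1,t)=\tfrac12(1-t)(1-3t)+t^2L,\quad \psi(t)=\Psi(1,t)=2(1-t-tL),\quad Y(t)=t\psi(t).
\]
These extend continuously to $t=0$, and by $0$ to $t>1$. On $(0,1)$ we have $F'=-\psi$ and $\psi'=-2L$.

On $(0,1/3)$ the left side of \eqref{eq:tau} increases and the right side decreases. Evaluating both sides gives $0.254<\tau<0.255$. Hence $\tau L(\tau)>1/3$, $\mu>1/6$, and
\begin{equation}\label{eq:Ftau}
F(\tau)=2\tau^2L(\tau)=(1-\tau)(1-3\tau)>0.175 .
\end{equation}
Integration gives $\int_t^1F=\frac19-\frac t2+t^2-\frac{11}{18}t^3-\frac13t^3L$. With \eqref{eq:tau}, this yields
\begin{equation}\label{eq:mu}
\int_0^1F=\frac19,\qquad \tau(1-\tau)^2+\int_\tau^1F=\mu .
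\end{equation}

\begin{lemma}\label{lem:calc}
\begin{enumerate}
\item[(a)] $\phi$, $\Phi$ and $\Psi$ are convex on $[0,\infty)^2$.
\item[(b)] If $0\le v'\le v$ and $v>0$, then $\Psi(v',t)\le v'\,|\partial_t\phi(v,t)|$.
\item[(c)] On $(0,1]$ we have $\psi\le L^2$ and $3F\le(1-t)\psi$.
\item[(d)] There is $\omega\in(0.28,0.29)$ such that $Y$ is concave and increasing on $[0,\omega]$ and decreasing on $[\omega,1]$. Moreover $\psi(\omega)=2\omega L(\omega)=1-\omega$, and $\psi(t)\le2tL(t)$ on $[\omega,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the standard inequality $(1+t)L(t)\ge2(1-t)$ for $0<t\le1$.

(a) The functions $\phi=v(1-t/v)_+^2$ and $\Psi=v\psi(t/v)$ are perspectives of convex functions. For $r=t/v\in(0,1)$ the Hessian of $\Phi$ is
\[
\begin{pmatrix}1-r^2&-2(1-r)\\-2(1-r)&2L(r)\end{pmatrix}.
\]
Its determinant is $2(1-r)[(1+r)L(r)-2(1-r)]\ge0$. The Hessian tends to $0$ as $r\to1$, and $\Phi=0$ for $r\ge1$. So $\Phi$ is convex.

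(b) The function $|\partial_t\phi(w,t)|=2(1-t/w)_+$ is nondecreasing in $w$. Integrate it over $(0,v']$.

(c) We have $\psi(t)=\int_t^12L(s)\,ds\le\int_t^12L(s)s^{-1}ds=L^2$. The function $(1-t)\psi-3F$ vanishes at $1$ and has derivative $4(1-t)-2(1+t)L\le0$.

(d) We have $Y'=\psi-2tL=2(1-t-2tL)$ and $Y''=2(1-2L)$. So $Y'$ decreases on $(0,e^{-1/2})$ and then increases to $Y'(1)=0$. Finally, $Y'(0.28)>0>Y'(0.29)$. Let $\omega$ be the zero of $Y'$ in $(0,1)$.
\end{proof}

\section{An Optimal Truthful Voting Scheme}\label{sec:pos}

Put $k\approx cm^{1/3}$. We want a voter with ballot $u$ to give each candidate $j$ a probability of roughly $\phi(u(j),S(u)/k)/(\mu k)$ or more. The difficulty is to do this truthfully with total probability at most one. We first solve a continuous version of the problem, in which a point $s\in[0,1]$ stands for a rank divided by $k$. The solution uses a weight function on ranks. Define
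\[
y(b)=Y(\min(b,\omega))\qquad(b\ge0).
\]
This function is $C^1$, concave and nondecreasing, with values in $[0,1]$.

\begin{lemma}\label{lem:beta}
There is a nonincreasing $\beta:[0,1]\to[0,1]$, continuous on $[0,1)$ and equal to $1$ on $[0,\omega]$, with the following properties. Write $B(t)=\int_0^t\beta$ and $\theta_t(s)=B(t)+s-B(s)$ for $0\le s\le t$.
\begin{enumerate}
\item[(a)] $\int_0^t\psi(\theta_t(s))\,ds=y(B(t))$ for all $t\in[0,1]$.
\item[(b)] $F(t)\le F(\tau)\beta(t)$ for all $t\in[\omega,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal X$ be the set of nondecreasing $1$-Lipschitz functions $B$ on $[0,1]$ with $B(t)=t$ on $[0,\omega]$. It is convex and compact in the uniform norm. For $B\in\mathcal X$ and $t\in[\omega,1)$ we have $\omega\le\theta_t(s)\le t$. Hence
\[
I_B(t):=\int_0^t2L(\theta_t(s))\,ds\ \ge\ 2tL(t)\ \ge\ \psi(t)>0 .
\]
Send $B$ to the function that equals $t$ on $[0,\omega]$ and $\omega+\int_\omega^t\psi/I_B$ on $[\omega,1]$. This maps $\mathcal X$ into itself, and it is continuous by dominated convergence. By Schauder's theorem it has a fixed point $B$. Put $I=I_B$, $\beta=B'$ on $[0,1)$, and $\beta(1)=0$. Then $\beta=\psi/I$ on $[\omega,1)$, and $\psi(\omega)/I(\omega)=1$. So $\beta$ is continuous on $[0,1)$, and $I$ and $\beta$ are $C^1$ on $(\omega,1)$.

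For $t\le\omega$ both sides of (a) equal $Y(t)$. For $t>\omega$ the left side has derivative $\psi-\beta I=0$. This proves (a).

Next we check monotonicity. On $(\omega,1)$ we have
\[
I'=2L-2\beta\int_0^t\frac{ds}{\theta_t(s)}\ge2L-\frac{2\beta t}{\omega},\qquad \beta t\le\frac{\psi}{2L}\le\frac L2 .
\]
Differentiating $\beta I=\psi$ and using $\omega>1/4$, we get
\[
\beta'I=-2L-\beta I'\le-2L-2\beta L+\beta L/\omega\le-2L+2\beta L\le0 .
\]

For (b), the function $2L-e\psi$ is nonincreasing, since its derivative is $2eL(t)-2/t\le0$. Its value at $\omega$ is $\kappa=(1-\omega)(1/\omega-e)<1$. By (a), for $t\in[\omega,1)$,
\[
I(t)\le eY(\omega)+\kappa t=2\omega L(\omega)+\kappa(t-\omega)\le(1-\omega)+(t-\omega).
\]
Therefore $(1-t)I(t)\le(1-\omega)^2<0.72^2<3F(\tau)$, by \eqref{eq:Ftau}. Lemma~\ref{lem:calc}(c) now gives $3F\le(1-t)\psi=(1-t)I\beta\le3F(\tau)\beta$.
\end{proof}

Let $\mathcal U$ be the convex set of nonincreasing step functions $[0,1]\to[0,1]$. Let $\one_t$ be the indicator of $[0,t)$. Up to finitely many values, every $U\in\mathcal U$ is a convex combination of the functions $\one_t$, $0\le t\le1$. Integrals without limits are over $[0,1]$.

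\begin{lemma}\label{lem:menu}
To every $U\in\mathcal U$ one can assign a number $d_U$ and a nonincreasing function $p_U$ on $[0,1]$ such that:
\begin{enumerate}
\item[(a)] $d_U+\int p_UU\ge d_{U'}+\int p_{U'}U$ for all $U,U'\in\mathcal U$;
\item[(b)] $d_U+\int p_U\le\mu$ and $d_U+\int p_UU\ge\mu/3$;
\item[(c)] $\phi\big(U(s),\int U\big)\le p_U(s)\le2$ for all $s$;
\item[(d)] $d_U\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\[
b_U=\int\beta U,\qquad \theta_U(s)=b_U+\int_0^s(1-\beta)U,\qquad Q(U)=\int\Phi(U(s),\theta_U(s))\,ds,
\]
\[
a(b)=\mu-\frac19+\int_0^by,\qquad h(U)=a(b_U)+Q(U).
\]
The quantities $b_U$ and $\theta_U$ are linear in $U$, and $\theta_U(1)=\int U$. So $Q$ and $h$ are convex. For $U=\one_t$ we have $b_U=B(t)$, and $\theta_U=\theta_t$ on $[0,t]$. Thus $Q(\one_t)=\int_0^tF(\theta_t(s))\,ds$, and Lemma~\ref{lem:beta}(a) gives
\begin{equation}\label{eq:Qder}
\frac d{dt}Q(\one_t)=F(t)-\beta(t)y(B(t)),\qquad \frac d{dt}h(\one_t)=F(t).
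\end{equation}
By \eqref{eq:mu}, $h(\one_1)=\mu$ and $h(\one_\tau)=\tau(1-\tau)^2$.

Put $R(s)=\int_s^1\Psi(U,\theta_U)$ and $Z=y(b_U)-R(0)$. Define
\[
p_U(s)=\phi(U(s),\theta_U(s))-(1-\beta(s))R(s)+\beta(s)Z,\qquad d_U=h(U)-\int p_UU .
\]
Differentiating under the integral shows that the derivative of $h$ at $U$ in the direction $U'-U$ is $\int p_U\,(U'-U)$.

\emph{Proof of (a) and (b).} Part (a) is the subgradient inequality for $h$. Applying it at $\one_1$ gives $d_U+\int p_U\le h(\one_1)=\mu$. Also $h(U)\ge\mu-1/9\ge\mu/3$.

\emph{Proof of (c) and monotonicity.} The quantity $R(0)$ is convex in $U$, and $y(b_U)$ is concave in $U$. They agree at every $\one_t$ by Lemma~\ref{lem:beta}(a). Hence $Z\ge0$.

Let $s<s'$. Since $U$ and $\beta$ are nonincreasing, Lemma~\ref{lem:calc}(b) gives
\begin{align*}
\phi(U(s),\theta_U(s))-\phi(U(s),\theta_U(s'))
&=\int_s^{s'}|\partial_t\phi(U(s),\theta_U(r))|\,(1-\beta(r))U(r)\,dr\\
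&\ge(1-\beta(s))\,(R(s)-R(s')).
\end{align*}
(If $U(s)=0$, all terms vanish.) It follows that
\[
p_U(s)\ge\phi(U(s),\theta_U(s'))-(1-\beta(s))R(s')+\beta(s)Z\ge p_U(s').
\]
The first inequality with $s'=1$ gives the lower bound in (c). For the upper bound, $p_U\le1+Z\le2$.

\emph{Proof of (d).} Put $G(b)=by(b)-a(b)$. Since $Q$ is homogeneous of degree $2$, we have $\int p_UU=b_Uy(b_U)+2Q(U)$. Therefore
\[
d_U=-G(b_U)-Q(U).
\]
For $U=\one_\tau$ we have $Z=0$, and $p_U=(1-\tau)^2$ on $[0,\tau)$, so $d_U=0$. That is, $G(\tau)+Q(\one_\tau)=0$. Let
\[
\nu=G'(\tau)=\tau Y'(\tau)=Y(\tau)-2\tau^2L(\tau)=Y(\tau)-F(\tau)>0 .
\]
Part (d) follows by adding the two inequalities
\begin{align}
Q(U)+\nu b_U&\le Q(\one_\tau)+\nu\tau\qquad(U\in\mathcal U),\label{eq:Qb}\\
G(b)-\nu b&\le G(\tau)-\nu\tau\qquad(b\ge0),\label{eq:Gb}
\end{align}
with $b=b_U$.

By convexity it suffices to prove \eqref{eq:Qb} for $U=\one_t$. Use \eqref{eq:Qder} to differentiate its left side in $t$. On $[0,\omega]$ the derivative is $F-Y+\nu$, which is decreasing and vanishes at $\tau$. On $[\omega,1]$ it is $F-\beta\,(Y(\omega)-\nu)\le F-\beta F(\tau)\le0$, by Lemma~\ref{lem:beta}(b). So the maximum is at $t=\tau$.

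For \eqref{eq:Gb}, we have $G'=0$ on $[\omega,\infty)$ and $G'(b)=2b-2b^2-4b^2L(b)$ on $[0,\omega]$. On the latter interval $G''=2-8bL(b)$ is decreasing, and $G''(\tau)<0$. Hence $G'\le\nu$ on $[\tau,\infty)$. On $[0,\tau]$ the function $G'-\nu$ is concave, negative at $0$, and zero at $\tau$. It is therefore first negative and then nonnegative, so the maximum of $G(b)-\nu b$ on $[0,\tau]$ is at an endpoint. Finally,
\[
G(\tau)-\nu\tau-G(0)=\tau^2\Big(-1+\frac89\tau+\frac83\tau L(\tau)\Big)>\tau^2\Big(-1+\frac29+\frac89\Big)>0 .\qedhere
\]
\end{proof}

We now define the scheme. Let $m$ be large, and set
\[
\varepsilon=m^{-1/18},\quad k=\lfloor cm^{1/3}\rfloor,\quad q=\lfloor\varepsilon k/12\rfloor,\quad \ell=\lceil2k/\varepsilon\rceil,\quad \delta=\varepsilon/18 .
\]
Let $I_1,\dots,I_k$ be the consecutive intervals of length $1/k$ in $[0,1]$. For each $U\in\mathcal U$ that is constant on every $I_r$, define $\pi^U\in\R^m$ by
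\[
\pi^U_1=\dots=\pi^U_q=\frac{\varepsilon+(1-\varepsilon)d_U/\mu}{q},\qquad \pi^U_{q+r}=\frac{1-\varepsilon}{\mu}\int_{I_r}p_U\quad(1\le r\le k),
\]
with all other entries zero. By Lemma~\ref{lem:menu} the entries are nonnegative and sum to at most $1$. They are nonincreasing, because $2/(\mu k)\le12/k\le\varepsilon/q$. Also let $\pi^0=(\delta,0,\dots,0)$.

The \emph{menu} consists of all nonnegative vectors that are coordinatewise at most some permutation of $\pi^0$ or of a $\pi^U$. A menu item $\pi$ represents the following lottery. Each candidate $j$ is elected \emph{directly} with probability $\pi_j$. With the remaining probability, a uniformly random candidate is elected.

A voter $u$ has utility $\bar u+\sum_j\pi_j(u(j)-\bar u)$ for $\pi$, where $\bar u=S(u)/m<1$. We call the sum her \emph{gain}. Let $x_1\ge\dots\ge x_m$ be the numbers $(u(j)-\bar u)_+$ in the order of her ranking. Put
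\[
\lambda=\frac{x_1+\dots+x_q}{q}\in(0,1],\qquad U=\frac{x_{q+r}}{\lambda}\ \text{ on }I_r .
\]
By the rearrangement inequality, an item below a permutation of $\pi^{U'}$ has gain at most
\[
\sum_r\pi_r^{U'}x_r=\lambda\Big(\varepsilon+\frac{1-\varepsilon}{\mu}\Big(d_{U'}+\int p_{U'}U\Big)\Big).
\]
By Lemma~\ref{lem:menu}, this is maximized at $U'=U$, and the maximum lies in $[\lambda/3,\lambda]$. The voter attains it by assigning $\pi^U_r$ to her $r$-th candidate and then setting to zero the entries of candidates with $u(j)\le\bar u$. Call her \emph{active} if this gain is at least $\delta x_1$. In that case this item is her choice. Otherwise her choice is to put $\delta$ on her favorite, which has gain $\delta x_1$.

In both cases her choice is a best item in a fixed menu. So the scheme $J^\circ$ that picks a uniformly random voter and runs her choice is truthful. Hence so is
\[
J^\dagger=\varepsilon\big(J^{1,q}+J^{1,k}+J^{1,\ell}+J^{1,m}\big)+(1-4\varepsilon)J^\circ .
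\]

\begin{lemma}\label{lem:voter}
Let a voter $u$ have choice $\pi$.
\begin{enumerate}
\item[(a)] If she is active, then $S(u)\ge\delta q/2$.
\item[(b)] If candidate $j$ has rank $r$ for her, then
\[
\frac\varepsilon q[r\le q]+\frac\varepsilon k[r\le k]+(1-4\varepsilon)\pi_j\ \ge\ \frac{1-5\varepsilon}{\mu k}\,\phi\Big((u(j)-\bar u)_+,\frac{S(u)}k\Big).
\]
Here a bracket is $1$ if its condition holds and $0$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $S=S(u)$. For an active voter, $S/q\ge\lambda\ge\delta x_1=\delta(1-S/m)$. Since $\delta/m\le1/q$, this gives (a).

The right side of (b) is at most $6x_r/k$, so we may assume $x_r>0$.

\emph{Case 1, $r>k$.} Then $S/k\ge x_r$, and the right side is zero.

\emph{Case 2, $r\le q$.} Then the left side is at least $\varepsilon/q\ge12/k$.

\emph{Case 3, $q<r\le k$ and the voter is not active.} Then $x_r\le\lambda<3\delta=\varepsilon/6$, so $\varepsilon/k\ge6x_r/k$.

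\emph{Case 4, $q<r\le k$ and the voter is active.} We have $\int U\le S/(k\lambda)$. By Lemma~\ref{lem:menu}(c), homogeneity, and $\lambda\le1$,
\[
\pi_j\ge\frac{1-\varepsilon}{\mu k}\,\phi\Big(\frac{x_r}\lambda,\frac S{k\lambda}\Big)\ge\frac{1-\varepsilon}{\mu k}\,\phi\Big(x_r,\frac Sk\Big).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:pos}
For all sufficiently large $m$ and all $n\ge1$, the truthful scheme $J^\dagger$ satisfies
\[
\ratio(J^\dagger)\ge\big(1-O(m^{-1/18})\big)\,c\,m^{-2/3},
\]
where the implied constant is absolute.
\end{theorem}

\begin{proof}
Fix a profile and put $\sigma=\bar S/(kW)$. A uniformly random candidate achieves the fraction $\sigma k/m$ of the optimum. We show that $J^\dagger$ achieves at least $(1-O(\varepsilon))k/m$.

\emph{Case 1, $\sigma\ge1/\varepsilon$.} The component $\varepsilon J^{1,m}$ alone achieves $k/m$.

\emph{Case 2, $\sigma<1/\varepsilon$ and $W\ge2\ell k/(\varepsilon m)$.} If $j^*$ is not among the top $\ell$ candidates of voter $i$, then $u_i(j^*)\le S(u_i)/\ell$. So the fraction of voters who have $j^*$ among their top $\ell$ is at least $W-\bar S/\ell\ge W/2$. The component $\varepsilon J^{1,\ell}$ therefore elects $j^*$ with probability at least $\varepsilon W/(2\ell)\ge k/m$.

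\emph{Case 3, $\sigma<1/\varepsilon$ and $W<2\ell k/(\varepsilon m)$.} Now $\bar S=\sigma kW<2\ell k^2/(\varepsilon^2m)=O(\varepsilon^{-3})$. By Lemma~\ref{lem:voter}(a), the fraction of active voters is at most
\[
\frac{2\bar S}{\delta q}=O\Big(\frac1{\varepsilon^5k}\Big)=O(\varepsilon).
\]
So with probability $1-O(\varepsilon)$, the scheme runs $J^\circ$ and ends by drawing a uniformly random candidate.

Consider the disjoint event that $j^*$ is elected by $J^{1,q}$, by $J^{1,k}$, or directly by $J^\circ$. Put $\sigma'=\sigma(1+k/m)$. By Lemma~\ref{lem:voter}(b) and Jensen's inequality, this event has probability at least
\[
\frac{1-5\varepsilon}{\mu k}\,\phi\Big(\big(W-\bar S/m\big)_+,\frac{\bar S}k\Big)\ge\frac{1-5\varepsilon}{\mu k}\,W(1-\sigma')_+^2\ge(1-5\varepsilon)\,\frac km\cdot\frac{(1-\sigma')_+^2}{4\sigma}.
\]
The last step uses $W\ge1/(k\sigma)$ and $\mu k^3\le4m$. By \eqref{eq:amgm}, the two events together achieve at least
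\[
(1-O(\varepsilon))\frac km\Big(\sigma+\frac{(1-\sigma')_+^2}{4\sigma}\Big)\ge(1-O(\varepsilon))\frac km\big(\sigma+(1-\sigma')_+\big)\ge\frac{1-O(\varepsilon)}{1+k/m}\cdot\frac km .\qedhere
\]
\end{proof}

\section{Negative Result for All Truthful Mechanisms}\label{sec:neg}

Let $J$ be truthful, anonymous and neutral, with $n\ge2$. Extend $J$ to ballots in $\R^m$: normalize each nonconstant ballot affinely, and replace each constant ballot by one fixed element of $V$. The extension is truthful and anonymous, and it is invariant under positive scaling of each ballot. Almost everywhere (a.e.) refers to Lebesgue measure.

Let $K$ be the closed convex hull of the range of $J$. By neutrality it is invariant under permutations of the candidates. Put
\[
H(u)=\max_{p\in K}\langle u,p\rangle,\qquad K(u)=\{p\in K:\langle u,p\rangle=H(u)\},\qquad f(u)=J(u,\dots,u).
\]
The set $K(u)$ is the subdifferential of the convex function $H$, so it is a single point for a.e.\ $u$.

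\begin{lemma}\label{lem:diag}
\begin{enumerate}
\item[(a)] $f(u)\in K(u)$. If $u_1,\dots,u_n\to u$, then every limit point of $J(u_1,\dots,u_n)$ lies in $K(u)$.
\item[(b)] If $p\in K(u)$ and $u(j)>u(j')$, then $p_j\ge p_{j'}$.
\item[(c)] $J$ is Lebesgue measurable. For each $i$, the function $h_i(\bu)=\langle u_i,J(\bu)\rangle$ is convex in $u_i$ with subgradient $J(\bu)$, and $J=\nabla_{u_i}h_i$ in the sense of distributions.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Start from any profile and switch the ballots to $u_1,\dots,u_n$ one at a time. The $i$-th switch does not decrease $\langle u_i,J\rangle$, so it decreases $\langle u,J\rangle$ by at most $2\|u_i-u\|_\infty$. Thus $\langle u,J(u_1,\dots,u_n)\rangle\ge H(u)-2\sum_i\|u_i-u\|_\infty$.

(b) Otherwise, exchanging $p_j$ and $p_{j'}$ gives a better point of $K$.

(c) Truthfulness says that $h_i(\bu)=\max_{u'}\langle u_i,J(u',u_{-i})\rangle$. So $h_i$ is convex and Lipschitz in $u_i$, with subgradient $J(\bu)$.

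We show by induction on $i$ that $J$ is measurable in $(u_1,\dots,u_i)$ when the later ballots are fixed. The function $h_i$ is measurable in $(u_1,\dots,u_{i-1})$ and continuous in $u_i$, so it is jointly measurable. Its left and right partial derivatives in $u_i(j)$ are then measurable. They agree a.e.\ by Fubini's theorem, and $J_j$ lies between them. This completes the induction, and also shows that $J=\nabla_{u_i}h_i$.
\end{proof}

The next lemma bounds the probability of a candidate on an arbitrary profile in terms of unanimous profiles.

\begin{lemma}\label{lem:dom}
For almost every $(u_1,\dots,u_n)\in(\R^m)^n$,
\[
J_1(u_1,\dots,u_n)\le\frac1n\sum_{i=1}^n\big(f_1(u_i)+f_1(-u_i)\big).
\]
\end{lemma}

\begin{proof}
Write $g=J_1$ and $\alpha(w)=(f_1(w)+f_1(-w))/n$. By anonymity we may write $g(w,\mathbf v)$, where $w$ is any one ballot and $\mathbf v$ lists the others. All derivatives are in the sense of distributions.

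\emph{Step 1: an invariance.} Let $w$ and $u$ be the ballots of two voters, and put $T_{ab}=\partial_{u_a}\partial_{w_b}g$. Since $J$ is a gradient in each ballot,
\[
T_{ab}=\partial_{u_1}\partial_{w_b}J_a=\partial_{u_1}\partial_{w_a}J_b=T_{ba}.
\]
Scale invariance gives $\sum_aw_a\partial_{w_a}g=0$. Therefore
\[
\sum_aw_a\,\partial_{u_a}(\partial_{w_b}g)=\sum_aw_aT_{ba}=\partial_{u_b}\sum_aw_a\partial_{w_a}g=0 .
\]
So $\nabla_wg$ is invariant under the flow $u\mapsto u+sw$, $s\in\R$. It is also invariant under positive scaling of $u$.

\emph{Step 2: reversing a ballot.} By Step 1, $T_{ab}$ is invariant under $(u,w)\mapsto(u+sw,w)$. Symmetrically, it is invariant under $(u,w)\mapsto(u,w+su)$. These shears generate $SL_2(\R)$. Anonymity and $T_{ab}=T_{ba}$ show that $T_{ab}$ is also invariant under exchanging $u$ and $w$, a map of determinant $-1$. Hence it is invariant under $(u,w)\mapsto(u,-w)$.

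It follows that all mixed derivatives of $g(w,\mathbf v)+g(-w,\mathbf v)$ between $w$ and $\mathbf v$ vanish. So there are bounded measurable functions $A$ and $C$ with
\begin{equation}\label{eq:rev}
g(w,\mathbf v)+g(-w,\mathbf v)=A(w)+C(\mathbf v)\quad\text{a.e.}
\end{equation}

\emph{Step 3: identifying $A$.} For $\mathbf z\in(\R^m)^n$ put $\mathbf v^i=(z_l-z_i)_{l\ne i}$. For $\xi>0$ consider the following function of $(w,\mathbf z)$:
\[
g(w+\xi z_1,\dots,w+\xi z_n)-\sum_{i=1}^ng(w+\xi z_i,\mathbf v^i).
\]
Each term is the composition of $g$ with a surjective linear map, so the chain rule for distributions applies. The $w$-gradient of the first term is the sum over $i$ of $\nabla_{u_i}g$, composed with the map $u_l=w+\xi z_l$. By Step 1, in $\nabla_{u_i}g$ we may replace each $u_l$ with $l\ne i$ by $(u_l-u_i)/\xi=z_l-z_i$. The result is the $w$-gradient of $g(w+\xi z_i,\mathbf v^i)$. So the displayed function has zero $w$-gradient.

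Let $\xi\to0$. By Lemma~\ref{lem:diag}(a), the first term tends to $f_1(w)$ for a.e.\ $w$. The term $g(w+\xi z_i,\mathbf v^i)$ tends to $g(w,\mathbf v^i)$ for a.e.\ $(w,\mathbf z)$, because subgradients of a convex function converge at points of differentiability. By bounded convergence, $f_1(w)-\sum_ig(w,\mathbf v^i)$ is a.e.\ equal to a function of $\mathbf z$ alone. Add the same expression at $-w$ and use \eqref{eq:rev}. This shows that $n\alpha(w)-nA(w)$ is a.e.\ constant. So we may take $A=\alpha$ in \eqref{eq:rev}.

\emph{Step 4: raising candidate $1$.} Let $e_1$ be the first unit vector and $s$ a positive integer. By Lemma~\ref{lem:diag}(c), $g(w,\mathbf v)$ is nondecreasing in $w(1)$. Since $g(w,\mathbf v)-\alpha(w)=C(\mathbf v)-g(-w,\mathbf v)$ a.e., we get
\[
g(w,\mathbf v)-\alpha(w)\le g(w+se_1,\mathbf v)-\alpha(w+se_1)\quad\text{a.e.}
\]
Apply this to the voters in turn. For a.e.\ $\bu$ and every positive integer $s$,
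\begin{align*}
g(\bu)-\sum_i\alpha(u_i)&\le g(u_1+se_1,\dots,u_n+se_1)-\sum_i\alpha(u_i+se_1)\\
&\le H(e_1)-\frac1n\sum_if_1(e_1+u_i/s).
\end{align*}
By Lemma~\ref{lem:diag}(a), the last expression tends to $0$ as $s\to\infty$.
\end{proof}

For $0\le v\le1$, let $u^{r,v}$ give utility $v$ to candidate $1$, utility $1$ to $r$ other candidates, and $0$ to the rest. Put
\[
P(r,v)=\max\{p_1:p\in K(u^{r,v})\}.
\]
By the symmetry of $K$, this does not depend on which $r$ candidates are chosen.

\begin{lemma}\label{lem:hard}
Let $m\ge4$ and $\eta=m/n<1$. Let $k\le m/2$ be an integer with $\ratio(J)\ge k/(m-1)+4/m$. Then for all integers $1\le r<k$ and all $0<v<1$,
\[
P(r,v)\ge\Lambda\,\phi\Big(v,\frac{r+2}k\Big),\qquad\text{where }\Lambda=\frac{1-\eta}{1+\eta}\cdot\frac{k^2}{4m}.
\]
\end{lemma}

\begin{proof}
Put $D=kv-r$. We may assume $D\ge2$, since otherwise the right side is zero. Let $x=\lceil2n/D\rceil/n\le1$. Then $2/D\le x\le(1+\eta)\,2/D$. Consider the following profile.

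Type (1) voters: each of $(1-x)n$ voters gives utility $1$ to a single candidate other than candidate $1$, and $0$ to all others.

Type (2) voters: each of the remaining $xn$ voters has a ballot of the form $u^{r,v}$.

Deal out the entries equal to $1$ cyclically among candidates $2,\dots,m$. Each of these candidates then has average utility at most
\[
\frac{1+rx}{m-1}+\frac1n\le\frac{1+\eta+rx}{m-1}.
\]
Candidate $1$ has average utility $xv$.

Approach this profile through profiles without ties that satisfy Lemma~\ref{lem:dom} and in which every Type (1) voter ranks candidate $1$ in position $\lceil m/2\rceil$. This is possible because the condition on ranks defines an open set whose closure contains our profile. By Lemma~\ref{lem:diag}(a,b), a Type (1) voter has $f_1(u_i)\le2/m$ and $f_1(-u_i)\le2/m$. A Type (2) voter eventually has $f_1(-u_i)\le1/(m-r)\le2/m$, and $\limsup f_1(u_i)\le P(r,v)$. So the probability of electing candidate $1$ has limit superior at most $xP(r,v)+4/m$.

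The normalized ballots converge to those of our profile, and so do all welfares. Hence
\[
\ratio(J)\le xP(r,v)+\frac4m+\frac{1+\eta+rx}{(m-1)xv}.
\]
Using the hypothesis on $k$, we obtain
\[
xP(r,v)\ge\frac{D-(1+\eta)/x}{(m-1)v}\ge\frac{(1-\eta)D}{2mv}.
\]
Thus $P(r,v)\ge\Lambda D^2/(k^2v)\ge\Lambda\phi(v,(r+2)/k)$.
\end{proof}

\begin{theorem}\label{thm:neg}
If $m\to\infty$ and $n/m\to\infty$, then $r_{m,n}\le(c+o(1))\,m^{-2/3}$.
\end{theorem}

\begin{proof}
Suppose that for a fixed $\gamma>0$, along such a sequence of pairs $(m,n)$, there are truthful schemes with ratio at least $\gamma m^{-2/3}$. Make them anonymous and neutral. For large $m$, Lemma~\ref{lem:hard} applies with $k=\lfloor\gamma m^{1/3}\rfloor-6$.

Let $H_r$ be the value of $H$ at the indicator vector of $r$ candidates. The convex function $v\mapsto H(u^{r,v})$ goes from $H_r$ to $H_{r+1}$ on $[0,1]$, and its right derivative is $P(r,v)$. Hence
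\[
H_{r+1}-H_r=\int_0^1P(r,v)\,dv\ge\Lambda F\Big(\frac{r+2}k\Big)\qquad(1\le r<k).
\]
For $v<1$, Lemma~\ref{lem:diag}(b) gives $H_r\ge rP(r,v)$. Letting $v\to1$, we get $H_r\ge\Lambda r\,\phi(1,(r+2)/k)$.

Use the second bound at $r_0=\lfloor\tau k\rfloor$ and the first for $r_0\le r<k$. By \eqref{eq:mu},
\[
1\ge H_k\ge\Lambda k\Big(\tau(1-\tau)^2+\int_\tau^1F-o(1)\Big)=\frac{\gamma^3\mu}4-o(1).
\]
Therefore $\gamma\le c$.
\end{proof}

\begin{corollary}
If $m\to\infty$ and $n/m\to\infty$, then $m^{2/3}r_{m,n}\to c=2.8517\ldots$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:pos} and~\ref{thm:neg}.
\end{proof}

\section{Discussion of Ordinal Mechanisms}\label{sec:ord}

\subsection{The Optimal Ordinal Constant}

We use the following consequence of the characterizations of Gibbard \cite{Gib77} and Barber\`a \cite{Bar78,Bar79}; see \cite[Theorems 1 and 2]{FM14}.

\begin{theorem}[\cite{Gib77,Bar78,Bar79,FM14}]\label{thm:char}
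On profiles without ties, every truthful, ordinal, anonymous and neutral scheme is a convex combination of the schemes $J^{1,q}$, $1\le q\le m$, and of schemes that draw two distinct candidates uniformly at random and elect one of them.
\end{theorem}

\begin{theorem}\label{thm:ord}
For all $m\ge3$ and $n\ge1$ we have $r^{\mathbf O}_{m,n}\ge(16/9)^{1/3}m^{-2/3}$. If $m\to\infty$ and $n/m\to\infty$, then $m^{2/3}r^{\mathbf O}_{m,n}\to(16/9)^{1/3}$.
\end{theorem}

\begin{proof}
\emph{Positive part.} Let $\kappa=(6m)^{1/3}\le m$. With probability $2/3$, run $J^{1,m}$. Otherwise pick a uniformly random voter, and elect her $r$-th candidate with probability $\int_{r-1}^r3(\kappa-s)_+^2\kappa^{-3}\,ds$. These probabilities are nonincreasing in $r$ and sum to $1$, so the scheme is truthful.

Suppose that a voter $u$ gives $j^*$ rank $r$ and utility $v>0$. Then $r\le S(u)/v$, so
\[
(\kappa-r)_+^2\ge v\big(\kappa-S(u)/v\big)_+^2=\kappa^2\phi(v,S(u)/\kappa).
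\]
The bound $(\kappa-r)_+^2\ge\kappa^2\phi(v,S(u)/\kappa)$ is trivial for $v=0$. Put $\sigma=\bar S/(\kappa W)$. By Jensen's inequality, the second branch, including its weight $1/3$, elects $j^*$ with probability at least
\[
\frac{\phi(W,\bar S/\kappa)}\kappa=\frac{W(1-\sigma)_+^2}\kappa\ge\frac{(1-\sigma)_+^2}{\sigma\kappa^2}.
\]
By \eqref{eq:amgm}, the ratio is at least
\[
\frac{2\kappa}{3m}\Big(\sigma+\frac{(1-\sigma)_+^2}{4\sigma}\Big)\ge\frac{2\kappa}{3m}=(16/9)^{1/3}m^{-2/3}.
\]

\emph{Negative part.} Suppose that along a sequence with $m,n/m\to\infty$ there are truthful ordinal schemes with ratio at least $\gamma m^{-2/3}$, where $\gamma>0$ is fixed. Make them anonymous and neutral, and let $w_q$ be the weight of $J^{1,q}$ in Theorem~\ref{thm:char}. Call $q$ \emph{medium} if $m^{1/6}<q\le\sqrt m$. Passing to a subsequence, we may assume that the total weight of medium $q$ tends to a limit $1-b_0$. Put
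\[
a_r=\sum_{q\ge r,\ q\text{ medium}}\frac{w_q}q,\qquad\text{so that}\qquad\sum_{r\ge1}a_r\to1-b_0 .
\]
Fix $b>b_0$ and $0<\gamma'<\gamma$, and let $k=\lfloor\gamma'm^{1/3}/b\rfloor$. For an integer $r$ with $m^{1/6}\le r\le k-3m^{1/4}$, put $D=k-r$ and $x=\lceil2n/D\rceil/n$. Then $2/D\le x\le(1+o(1))\,2/D$, and $x\le m^{-1/4}$ for large $m$. All error terms below are uniform in $r$.

Besides candidate $1$, set aside $\lfloor\sqrt m\rfloor$ \emph{dummy} candidates, and call the rest \emph{ordinary}.

Type (1) voters: each of $(1-x)n$ voters ranks one ordinary candidate first, the dummies next, and candidate $1$ last. All her utilities but the first are arbitrarily close to $0$.

Type (2) voters: each of the remaining $xn$ voters ranks $r$ ordinary candidates first and candidate $1$ next. These $r+1$ utilities are arbitrarily close to $1$, and the others are arbitrarily close to $0$.

Deal out the high utilities cyclically among the ordinary candidates. In the limit, the average utility is $x$ for candidate $1$, zero for a dummy, and at most $(1+o(1))(1+rx)/m$ for an ordinary candidate.

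For medium $q$, the scheme $J^{1,q}$ elects an ordinary candidate with probability at most $x+m^{-1/6}$. So overall an ordinary candidate is elected with probability at most $b_0+o(1)$. Candidate $1$ is elected with probability at most $xa_{r+1}+x/\sqrt m+2/m$. Hence, for large $m$,
\[
\gamma m^{-2/3}\le xa_{r+1}+o(m^{-2/3})+\frac bm\Big(\frac1x+r\Big).
\]
Since $bk/m\le\gamma'm^{-2/3}$, this gives $xa_{r+1}\ge(b/m)(D-1/x)\ge bD/(2m)$. Thus $a_{r+1}\ge(1-o(1))\,b(k-r)^2/(4m)$.

Summing over $r$ yields $1-b_0\ge\lim bk^3/(12m)=\gamma'^3/(12b^2)$. Letting $b\to b_0$ and $\gamma'\to\gamma$, we conclude that $\gamma^3\le12b_0^2(1-b_0)\le16/9$.
\end{proof}

\subsection{The Role of the Uniformly Random Candidate}\label{sec:lee}

The main theorem of \cite{Lee19} is stated for $J^*=\frac12J^{1,1}+\frac12J^{1,k}$, where $k=\lfloor m^{1/3}\rfloor$. The scheme credited to Lee in \cite[footnote 3]{EKPS} has $J^{1,m}$ in place of $J^{1,1}$. This change is necessary, as the following profile with $n=m$ shows.

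Take disjoint sets $A$ and $A'$ of $\lfloor m/3\rfloor$ candidates, $k-1$ further dummy candidates, and a separate candidate $1$. Let $\lfloor m^{5/6}\rfloor$ voters rank $k$ members of $A'$ first and candidate $1$ next, all with utility near $1$. Let every other voter rank one member of $A$ first, followed by the dummies. All utilities not required to be near $1$ are arbitrarily close to $0$, and the members of $A$ and $A'$ are dealt out cyclically.

Members of $A$ have welfare $O(1)$. Members of $A'$ have welfare $O(m^{1/6})$, and $J^*$ elects one of them with probability at most $m^{-1/6}$. Candidate $1$ has welfare about $m^{5/6}$ and is never elected. Hence $\ratio(J^*)=O(m^{-5/6})$. The slip is in the last display of the proof in \cite{Lee19}, where the factor $m^{-4/3}$ should be $m^{-5/3}$. The order $m^{-2/3}$ itself is correct, as Theorem~\ref{thm:ord} confirms.

\section{Conclusion}

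Under the Preference Assumption, and with many more voters than candidates, the best relative social welfare of a truthful scheme is asymptotic to $c\,m^{-2/3}$ with $c=2.8517\ldots$. A scheme that reads a single random ballot attains it. For ordinal schemes the constant is $(16/9)^{1/3}$, so the advantage of cardinal ballots persists as $m$ grows. We have not determined the optimal constants when $n=O(m)$, or the exact optimal ratio for fixed $m$.

\end{document}
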